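# Distribution Regression without Entropy Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution regression estimates a conditional distribution function by fitting a logit model at each cutoff value of the outcome. Leorato and Peracchi (2015, Theorem 1) state that, for a smooth index that may be nonlinear and misspecified, the estimator is uniformly consistent and asymptotically Gaussian over a compact interval of cutoffs. We give a proof that uses neither Donsker classes nor entropy bounds. The pseudo-true parameter has bounded variation in the cutoff, and this reduces tightness to Doob's inequality for partial sums. We prove consistency under the original assumptions. For the Gaussian limits we make explicit two conditions that the original proof also uses: an interior pseudo-true parameter and a nonsingular Hessian. Nothing more is needed if the parameter is scalar or the model is correctly specified. In general, it suffices that the envelope $G$ of the gradient of the index satisfies $\mathbb E\,G^2\ln^{1+\eta}(2+G)<\infty$ for some $\eta>0$. A counterexample with $\eta=0$ shows that the original statement, which assumes only second moments, is false for vector parameters.

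KEYWORDS: Distribution regression; misspecification; functional central limit theorem; bounded variation.

JEL CLASSIFICATIONS: C13, C21, C25.

## 1 Introduction

Many empirical questions concern the whole conditional distribution of an outcome $Y$ given covariates $X$. Quantile regression (Koenker and Bassett 1978) describes it one quantile at a time. Distribution regression (DR), due to Foresi and Peracchi (1995), instead fits a binary response model to $D_y=\mathbb 1\{Y\le y\}$ at each cutoff $y$. Leorato and Peracchi (2015), henceforth LP, compare the two methods. Their basic result, and the subject of this paper, is their Theorem 1, a functional limit theorem for the DR estimator under misspecification.

LP argue that the scores, indexed by both the parameter and the cutoff, form a Donsker class. For this they invoke bracketing numbers, an entropy central limit theorem and permanence properties. Chernozhukov, Fernández-Val and Melly (2013) also use a Donsker class of scores for the linear index, and Portier (2015) assumes one in his general theorem on indexed Z-estimators.

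Our proof needs no such class. An expansion with the sample Hessian shows that the score matters only along the curve of pseudo-true values. The same expansion in the population shows that this curve has finite length, so the score along it has bounded variation. A function of bounded variation is an average of single jumps, and a sum of single jumps with random signs becomes a random walk once the jumps are sorted. Doob's inequality then gives tightness. A short truncation handles the case in which the variation is not square integrable.

The theorem of LP cannot be proved exactly as printed. Its Gaussian limits need an interior maximizer with a nonsingular Hessian. For a misspecified model with a vector parameter, they can fail even then. We prove them under an extra logarithmic moment of any order above one, and show that order one is not enough.

Most of the ingredients are old. The expansion is that of Cramér (1946), used under misspecification by White (1982), and the uniform law of large numbers is a case of Lemma 2.4 in Newey and McFadden (1994). Symmetrizing and sorting is a familiar device for weighted empirical distribution functions (see Marcus and Zinn 1984). Central limit theorems for monotone processes are known by bracketing methods (van der Vaart and Wellner 1996, Example 2.11.16). Our truncation levels and lacunary counterexample are borrowed from the Paley–Zygmund theory of random Fourier series (see Kahane 1985). Our contribution is the reduction of the DR problem to these elementary tools, and the correction of the statement.

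Throughout, the observations are independent copies of $(X,Y)$, where $X$ has support $\mathscr X\subseteq\mathbb R^k$ and $Y$ has no atoms. We write $\mathbb P_n$ for the sample average and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E)$. Weak convergence refers to the supremum norm, with outer expectations where needed.

Section 2 states the limit theorem, Section 3 examines the added conditions, and Section 4 concludes. Appendix A presents the maximal inequality and Appendix B contains all proofs.

## 2 The direct DR estimator

Let $\Lambda$ be the logistic distribution function and $\lambda$ its density. The conditional log-odds are modeled by an index $h(x;\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^d$. The cutoff ranges over $I=[\underline y,\overline y]$. The log-likelihood of one observation is
$$
\ell(\theta,y)=D_y\,h(X;\theta)-b(X;\theta),\qquad b=\ln(1+e^{h}).
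$$
With $\partial$ denoting differentiation in $\theta$, the score is $g=\partial\ell=(D_y-\Lambda(h))\,\partial h$. The estimator $\hat\theta_n(y)$ is any maximizer over $\Theta$ of $L_n(\theta;y)=\mathbb P_n\ell(\theta,y)$.

### 2.1 Assumptions

We retain the following parts of the assumptions of LP.

**A.1:** On an open set containing $\Theta$, the index is twice continuously differentiable in $\theta$, and $h$ and $\partial h$ are continuous in $(x,\theta)$. Each $h(X;\theta)$ is square integrable, and $\partial h$ and $\partial^2h$ are bounded, uniformly in $\theta$, by a square integrable function of $X$.

**A.2:** For each $y\in I$, the function $L(\theta;y)=\mathbb E\,\ell(\theta,y)$ has a unique maximizer $\theta(y)$ on $\Theta$.

We have read the continuity required by LP as joint in $(x,\theta)$. This is used only in part (iii) below. Define
$$
H(y)=-\mathbb E\,\partial^2\ell(\theta(y),y),\qquad G=\max_{\theta\in\Theta}\|\partial h(X;\theta)\|.
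$$
The Gaussian limits use two more conditions.

**C.1:** For each $y\in I$, the point $\theta(y)$ is interior to $\Theta$ and $H(y)$ is nonsingular.

**C.2:** At least one of the following holds:

- (a) $d=1$;
- (b) $h(x;\theta(y))$ is monotone in $y$ for each $x$, as it is under correct specification;
- (c) $\sup_{\theta,y}\|\partial^2\ell(\theta,y)\|$ is square integrable;
- (d) $\mathbb E\,G^2\ln^{1+\eta}(2+G)<\infty$ for some $\eta>0$.

### 2.2 Asymptotic properties

Let $\hat F_n^\ddagger(y\,|\,x)=\Lambda(h(x;\hat\theta_n(y)))$ and $F^\ddagger(y\,|\,x)=\Lambda(h(x;\theta(y)))$.

**Theorem 1** *Under A.1–A.2:*

*(i) $\sup_{y\in I}\|\hat\theta_n(y)-\theta(y)\|\to0$ almost surely and in probability.*

*If C.1–C.2 also hold, then:*

*(ii) $H(\cdot)\sqrt n\,(\hat\theta_n(\cdot)-\theta(\cdot))$ converges weakly in $l^\infty(I)^d$ to a tight zero-mean Gaussian process $B_D$ with covariance function*
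$$
\Sigma_D(y,y')=\mathbb E\left[g(\theta(y),y)\,g(\theta(y'),y')^\top\right].
$$

*(iii) For every compact $\mathscr K\subset I\times\mathscr X$, the process $\sqrt n\,(\hat F_n^\ddagger-F^\ddagger)$ converges weakly in $l^\infty(\mathscr K)$ to*
$$
W(y\,|\,x)=F^\ddagger(y\,|\,x)\big(1-F^\ddagger(y\,|\,x)\big)\,\partial h(x;\theta(y))^\top H(y)^{-1}B_D(y).
$$

These are the three conclusions of Theorem 1 in LP. We do not need differentiability in $x$, a conditional density for $Y$, or differentiability of $\theta(\cdot)$.

## 3 The added conditions

LP use C.1 when they impose the first-order conditions and invert $H(y)$. They present nonsingularity as a consequence of their assumptions, but it does not follow from them.

The status of C.2 depends on how one reads their further requirement that $h(x;\cdot)$ be injective for every $x$. A continuous real function on an open subset of $\mathbb R^d$ can be injective only if $d=1$. On the literal reading, therefore, C.2(a) holds automatically and we have added nothing beyond C.1. Their linear examples suggest a weaker reading, namely that $\theta$ is *identified* by the function $h(\cdot\,;\theta)$. On that reading some further condition is unavoidable.

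**Theorem 2** *In each of the following cases there is a model satisfying A.1–A.2 for which conclusion (ii) of Theorem 1 is false:*

*(i) $d=1$, $h(x;\cdot)$ is injective and $H(y)$ is nonsingular, but $\theta(y)$ reaches the boundary of $\Theta$.*

*(ii) $d=1$, $h(x;\cdot)$ is injective and $\theta(y)$ is interior, but $H(y)$ vanishes at one cutoff.*

*(iii) $d=2$, $\theta$ is identified, C.1 holds and $\mathbb E\,G^2\ln(2+G)<\infty$.*

*In all three models $h$ is smooth in $(x,\theta)$, $\mathbb E\,XX^\top$ is finite and nonsingular, and $Y$ is standard logistic and independent of $X$.*

In the third model no Gaussian process with covariance $\Sigma_D$ has bounded paths. The step that fails in the proof of LP is the multiplication of a bounded Donsker class by an unbounded one.

Theorem 2 shows that C.2(d) cannot in general be weakened to $\eta=0$. It does not make C.2 necessary in every model. For a misspecified linear index, a Vapnik–Červonenkis argument removes the logarithm, whereas our elementary argument does not.

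## 4 Conclusions

Under A.1–A.2 and C.1–C.2, the limit theory of the DR estimator follows from one mean value identity, used twice, and a maximal inequality for partial sums. Given C.1, second moments suffice for scalar parameters and for correctly specified models. For general misspecified models they do not, but a logarithmic factor of any order above one is enough. The argument relies on smoothness of the criterion in $\theta$, and we make no claim about the results of LP on quantile regression or asymptotic bias.

## References

Chernozhukov V., Fernández-Val I., and Melly B. (2013). Inference on counterfactual distributions. *Econometrica*, 81: 2205–2268.

Cramér H. (1946). *Mathematical Methods of Statistics*. Princeton University Press: Princeton.

Foresi S., and Peracchi F. (1995). The conditional distribution of excess returns: An empirical analysis. *Journal of the American Statistical Association*, 90: 451–466.

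Kahane J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press: Cambridge.

Koenker R., and Bassett G. (1978). Regression quantiles. *Econometrica*, 46: 33–50.

Leorato S., and Peracchi F. (2015). Shape regressions. EIEF Working Paper 06/15.

Marcus M.B., and Zinn J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Annals of Probability*, 12: 335–360.

Newey W.K., and McFadden D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245.

Portier F. (2015). Efficiency of Z-estimators indexed by the objective functions. arXiv:1509.04413.

van der Vaart A.W. (1998). *Asymptotic Statistics*. Cambridge University Press: New York.

van der Vaart A.W., and Wellner J.A. (1996). *Weak Convergence and Empirical Processes*. Springer: New York.

White H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50: 1–25.

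## A Processes of bounded variation

Let $Z(t)=Z(X,Y;t)$, $t\in T$, be a real process with a square integrable envelope. Call $Z$ *tame* if, for every $\delta>0$, there is a finite partition $T_1,\dots,T_m$ of $T$ such that
$$
\limsup_{n}\ \mathbb E\max_j\sup_{s,t\in T_j}|\mathbb G_nZ(s)-\mathbb G_nZ(t)|\le\delta .
$$
Sums and differences of tame processes are tame, by taking a common refinement. The composition of a tame process with a nonrandom map into $T$ is tame, by taking preimages.

We use the basic criterion for weak convergence in $l^\infty(T)$ (van der Vaart 1998, Theorem 18.14). A sequence converges to a tight limit if its finite-dimensional distributions converge and, for each $\delta>0$, there is a finite partition for which the largest oscillation within a cell exceeds $\delta$ with limiting upper probability at most $\delta$. By Markov's inequality and the multivariate central limit theorem, if $Z$ is tame then $\mathbb G_nZ$ converges to a tight zero-mean Gaussian process with the covariance of $Z$. This extends to vectors with tame coordinates, viewed as processes on $T\times\{1,\dots,d\}$.

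**Lemma 1** *Let $Z$ have right-continuous paths on a compact interval, with total variation $v$ satisfying $\mathbb E\,v^2<\infty$. For any subdivision $t_0\le\dots\le t_m$ of the interval, let $v_j$ be the variation of $Z$ on $[t_{j-1},t_j]$. Then*
$$
\mathbb E\max_j\sup_{t_{j-1}\le t\le t_j}|\mathbb G_nZ(t)-\mathbb G_nZ(t_{j-1})|\le4\,\mathbb E\Big[\sum_j(\mathbb P_nv_j^2)^2\Big]^{1/4}.\tag{1}
$$
*If, in addition, $Z$ is almost surely continuous at each fixed $t$, then $Z$ is tame.*

## B Proofs

### Lemma 1

Let $Z_1,\dots,Z_n$ be the observed paths and let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the data. Replace $\mathbb EZ$ by independent copies $Z_i'$ using Jensen's inequality. Since $Z_i-Z_i'$ is symmetric, we get the usual bound
$$
\mathbb E\,N(\mathbb G_nZ)\le2\,\mathbb E\,N\Big(n^{-1/2}\sum_i\varepsilon_iZ_i\Big),\tag{2}
$$
where $N$ is the seminorm on the left of (1), or the maximum absolute value over a finite set.

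Fix the data and $j$, and put $f_i(t)=Z_i(t)-Z_i(t_{j-1})$ on $[t_{j-1},t_j]$. Let $v_{ij}$ be its variation, and discard any $i$ with $v_{ij}=0$. Draw $\tau_i$ from the probability measure $|df_i|/v_{ij}$, independently across $i$ and of the signs. Set $\xi_i=\pm v_{ij}$ according to the sign of $df_i$ at $\tau_i$ in a Hahn decomposition. Then $f_i(t)$ is the mean of the single jump $\xi_i\mathbb 1\{\tau_i\le t\}$.

Given the $\tau_i$, sort them in increasing order. Every value of $\sum_i\varepsilon_i\xi_i\mathbb 1\{\tau_i\le t\}$ is then a partial sum of one sequence of independent centered variables. Jensen's inequality, Doob's $L^4$ inequality and the bound $\mathbb E(\sum\varepsilon_ia_i)^4\le3(\sum a_i^2)^2$ give, conditionally on the data,
$$
\mathbb E\sup_t\Big|\sum_i\varepsilon_if_i(t)\Big|^4
\le\mathbb E\sup_t\Big|\sum_i\varepsilon_i\xi_i\mathbb 1\{\tau_i\le t\}\Big|^4
\le3\Big(\frac43\Big)^4\Big(\sum_iv_{ij}^2\Big)^2 .
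$$
Bound the maximum over $j$ of these fourth powers by their sum, take fourth roots and apply (2). This proves (1), because $2\cdot3^{1/4}\cdot4/3<4$.

For the last claim, let $v(t)$ be the variation up to $t$. The function $t\mapsto\mathbb E[v\,v(t)]$ is nondecreasing, and it is continuous by dominated convergence. We can therefore choose the $t_j$ so that $\mathbb E\,v_j^2\le\mathbb E\,vv_j=\mathbb E\,v^2/m$. Since $\mathbb P_nv_j^2\to\mathbb E\,v_j^2$ in $L^1$, the right side of (1) has limit at most $4m^{-1/4}(\mathbb E\,v^2)^{1/2}$. This is arbitrarily small for large $m$. ∎

### Theorem 1

Choose a square integrable $K=K(X)\ge1$ that bounds $|h|$, $\|\partial h\|$ and $\|\partial^2h\|$ on $\Theta$. For $h$ itself this is possible by A.1 and the mean value theorem on finitely many balls covering $\Theta$. Since $\partial b=\Lambda(h)\partial h$ and $\partial^2b=\lambda(h)\partial h\,\partial h^\top+\Lambda(h)\partial^2h$, we have on $\Theta$
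$$
\|\partial b\|\le G\le K,\qquad\|\partial^2b\|\le(1+G)K.\tag{3}
$$
The letter $C$ denotes constants that depend only on the model.

**(i) Uniform consistency.** Let $q$ be $\ell$ or an entry of $\partial^2\ell$. Then $|q|\le CK^2$, and $q$ is continuous at any given $(\theta,y)$ outside the null event $\{Y=y\}$. By dominated convergence, $\mathbb Eq$ is continuous, and every point has a neighborhood on which the oscillation of $q$ has mean less than a given $\delta$. Cover $\Theta\times I$ by finitely many such neighborhoods. The strong law, applied to the oscillations and to the values at the centers, gives $\limsup_n\sup|\mathbb P_nq-\mathbb Eq|\le2\delta$. Hence
$$
\sup_{\Theta\times I}|\mathbb P_nq-\mathbb Eq|\to0\quad\text{almost surely.}\tag{4}
$$

If $y_r\to y$, every limit point of $\theta(y_r)$ maximizes $L(\cdot\,;y)$, so $\theta(\cdot)$ is continuous by A.2. The gap $L(\theta(y);y)-L(\theta;y)$ is therefore continuous, and it is bounded away from zero on each compact set $\{(\theta,y):\|\theta-\theta(y)\|\ge\delta\}$. At $\theta=\hat\theta_n(y)$ the gap is at most $2\sup|L_n-L|$. Thus (4) proves (i).

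**(ii) Asymptotic normality.** By C.1 and compactness, balls of some fixed radius around all the $\theta(y)$ lie in the interior of $\Theta$. For $\theta$ in the ball around $\theta(y)$ and any $y'\in I$,
$$
g(\theta,y')-g(\theta(y),y')=\Big[\int_0^1\partial^2\ell\big(\theta(y)+s(\theta-\theta(y)),y'\big)\,ds\Big](\theta-\theta(y)).\tag{5}
$$
Also, $\mathbb E\,g(\theta(y),y)=0$, and $H(y)^{-1}$ is continuous and hence bounded on $I$.

*Step 1: the sample expansion.* By (i), for large $n$ every $\hat\theta_n(y)$ lies in its ball and solves $\mathbb P_ng(\theta,y)=0$. Apply $\mathbb P_n$ to (5) with $\theta=\hat\theta_n(y)$ and $y'=y$. This gives
$$
H_n(y)\sqrt n\,(\hat\theta_n(y)-\theta(y))=\mathbb G_n\,g(\theta(y),y),
$$
where $-H_n(y)$ is the sample average of the bracket in (5). By (4), (i) and the uniform continuity of $\mathbb E\,\partial^2\ell$, we have $H_n\to H$ uniformly. So $HH_n^{-1}$ tends uniformly to the identity. By Slutsky's lemma, it remains to show that the coordinates of $g(\theta(y),y)$ are tame.

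*Step 2: the population expansion.* Take expectations in (5) with $\theta=\theta(y')$ and $y'$ close to $y$. Using the first-order conditions at both cutoffs, we get
$$
\bar H(y,y')\,(\theta(y')-\theta(y))=\mathbb E\big[(D_{y'}-D_y)\,\partial h(X;\theta(y))\big],
$$
where $-\bar H(y,y')$ is the expectation of the bracket. As $|y'-y|\to0$, we have $\bar H(y,y')-H(y)\to0$ uniformly. Hence, whenever $y'-y$ is positive and below a fixed threshold,
$$
\|\theta(y')-\theta(y)\|\le C\mu((y,y']),\qquad\mu(A)=\mathbb E[K\,\mathbb 1\{Y\in A\}].
$$
The measure $\mu$ is finite and has no atoms. Summing over fine subdivisions shows that, for any continuously differentiable $\phi$ and any interval $A\subset I$,
$$
\text{the variation of }\phi(\theta(\cdot))\text{ on }A\text{ is at most }C\mu(A)\sup_\Theta\|\partial\phi\|.\tag{6}
$$

*Step 3: the score.* A coordinate of $g(\theta(y),y)$ has the form $V(y)-U(y)$, where $V$ and $U$ are the corresponding coordinates of $D_y\,\partial h(X;\theta(y))$ and $\partial b(X;\theta(y))$. The process $V$ is right-continuous and can jump only at $Y$. By (6), its variation is at most $CK$. So $V$ is tame by Lemma 1.

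The process $U$ is continuous. Lemma 1 applies directly in the first three cases of C.2.

- In case (a), $\partial^2b\ge-K$, so $|\partial^2b|\le\partial^2b+2K$. Integrating and using $|\partial b|\le K$ shows that $\theta\mapsto\partial b(X;\theta)$ has variation at most $CK$ on the interval $\theta(I)$. This process is tame, and so is its composition $U$ with $\theta(\cdot)$.
- In case (b), $U$ is a coordinate of $\partial h(X;\theta(y))$ times a monotone function with values in $[0,1]$. Its variation is at most $CK$.
- In case (c), $\partial^2b=D_y\partial^2h-\partial^2\ell$ has a square integrable envelope. By (6), the variation of $U$ is square integrable.

*Step 4: truncation in case (d).* Put $M_k=2^{2^k}$. By (3), (6) and Lemma 1, each process $U\mathbb 1\{G\le M_r\}$ is tame. The remainder is $\sum_{k>r}U_k$, where $U_k=U\mathbb 1_{E_k}$ and $E_k=\{M_{k-1}<G\le M_k\}$. It therefore suffices to prove that
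$$
\sum_{k\ge1}\ \sup_n\,\mathbb E\sup_y|\mathbb G_nU_k(y)|<\infty.\tag{7}
$$

Cut $I$ into $m=M_k^2$ intervals of equal $\mu$-measure, with endpoints $t_0,\dots,t_m$. By (3) and (6), the variation of $U_k$ on each of them is at most $CK/M_k$. The right side of (1) is then at most $CM_k^{-1/2}$.

For the endpoints, suppose that $\sum_ia_{ij}^2\le\sigma^2$ for $j=0,\dots,m$. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give, for $s>0$,
$$
\exp\Big(s\,\mathbb E\max_j\Big|\sum_i\varepsilon_ia_{ij}\Big|\Big)\le(2m+2)\,e^{s^2\sigma^2/2}.
$$
Optimizing in $s$ bounds the expected maximum by $\sigma\sqrt{2\ln(2m+2)}$. Apply this conditionally on the data in (2). Since $|U_k|\le G\mathbb 1_{E_k}$, and $\ln G>2^{k-1}\ln2$ on $E_k$, condition (d) gives
$$
\mathbb E\max_j|\mathbb G_nU_k(t_j)|\le C\,2^{k/2}\big(\mathbb E\,G^2\mathbb 1_{E_k}\big)^{1/2}\le C\,2^{-k\eta/2}.
$$
The $k$th term of (7) is thus at most $C(M_k^{-1/2}+2^{-k\eta/2})$, which is summable. This proves (ii).

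**(iii) The fitted distribution function.** Let $\mathscr X_0$ be the projection of $\mathscr K$ on $\mathscr X$. The gradient $\lambda(h)\partial h$ of $\Lambda(h)$ is bounded and uniformly continuous on the compact set $\mathscr X_0\times\Theta$. The mean value theorem, with (i) and (ii), gives uniformly on $\mathscr K$
$$
\sqrt n\,(\hat F_n^\ddagger-F^\ddagger)(y\,|\,x)=\lambda\big(h(x;\theta(y))\big)\,\partial h(x;\theta(y))^\top\sqrt n\,(\hat\theta_n(y)-\theta(y))+o_p(1).
$$
The leading term is a bounded linear transformation of the process in (ii). Since $\lambda=\Lambda(1-\Lambda)$, the continuous mapping theorem gives (iii). ∎

### Theorem 2

In all three models, $Y$ is standard logistic and independent of $X$.

**(i) A boundary maximizer.** Let $X$ be a random sign, $h=\theta$ and $\Theta=I=[-1,1]$. Then $\theta(y)=y$ and $H(y)=\Sigma_D(y,y)=\lambda(y)>0$. But $\hat\theta_n(1)-\theta(1)\le0$, which rules out a nondegenerate centered Gaussian limit.

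**(ii) A singular Hessian.** Let $X$ be a random sign and $h=x\theta+\theta^2$, which is injective in $\theta$ for $|\theta|<1/2$. Using $b=\ln2+h/2+\ln\cosh(h/2)$, we find
$$
\begin{aligned}
L(\theta;y)+\ln2&=\big(\Lambda(y)-\tfrac12\big)\theta^2-\tfrac12\ln\frac{\cosh\theta+\cosh(\theta^2)}2\\
&=\big(\Lambda(y)-\tfrac58\big)\theta^2-\tfrac{23}{192}\theta^4+O(\theta^6),
\end{aligned}
$$
with a remainder that does not depend on $y$. Take $I=[0,\Lambda^{-1}(5/8)]$ and $\Theta=[-c,c]$ with $c$ small. Then $\theta(y)=0$ is the unique maximizer for every $y\in I$. At the upper cutoff, $H(\overline y)=0$ while $\Sigma_D(\overline y,\overline y)=1/4$.

**(iii) An unbounded Gaussian process.** For $k\ge1$ let $\sigma_k=1/((k+1)\ln(k+1))$, so that $\sigma_k<1$, $\sum\sigma_k=\infty$ and $\sum k\sigma_k^2<\infty$. Let $J$ equal $k\ge1$ with probability $p_k=\sigma_k^210^{-4k}$, and $0$ with the remaining probability $p_0>0.999$. Let $S$ and $S'$ be random signs, with $J,S,S'$ independent, and put $R=S'\mathbb 1\{J\ge1\}$. Take $X=(J,S,R)$, $\Theta=[-1,1]^2$ and
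$$
h(X;\theta)=\theta_1+100^JS\,\theta_2+R\cos(10^J\theta_1).
$$

*The assumptions hold.* The matrix $\mathbb E\,XX^\top$ is diagonal with finite positive entries, and the values of $h$ on $\{J=0\}$ identify $\theta$. The first two derivatives of $h$ are bounded by $3\cdot100^J$. Thus $\sum k\sigma_k^2<\infty$ gives both A.1 and $\mathbb E\,G^2\ln(2+G)<\infty$.

We have $L(\theta;y)=\Lambda(y)\theta_1-A(\theta)$, where $A(\theta)=\mathbb E\,b(X;\theta)$. On $\Theta$, the event $\{J=0\}$ contributes at least $p_0\lambda(2)$ times the identity to $\mathbb E[\lambda(h)\partial h\,\partial h^\top]$, and $\lambda(2)>1/10$. On the other hand,
$$
\mathbb E\|\partial^2h\|\le\mathbb E\big[100^J\mathbb 1\{J\ge1\}\big]\le1/99.
$$
So $\partial^2A$ is positive definite on $\Theta$, and $L(\cdot\,;y)$ is strictly concave there.

For $|t|\le1/2$, let $a(t)$ be the derivative of $A$ in $\theta_1$ at $(t,0)$. It is continuous and strictly increasing, and
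$$
|a(t)-\Lambda(t)|\le\mathbb E\big[(1+10^J)\mathbb 1\{J\ge1\}\big]\le1/99,
$$
so $0<a(t)<1$. Put $y(t)=\Lambda^{-1}(a(t))$ and $I=[y(-1/2),y(1/2)]$. Since $A$ is even in $\theta_2$, the gradient of $L(\cdot\,;y(t))$ vanishes at $(t,0)$. Hence $\theta(y(t))=(t,0)$, and A.2 and C.1 hold.

*The conclusion fails.* The second coordinate of the score at $y(t)$ is
$$
q_t=100^JS\,\big[D_{y(t)}-\Lambda\big(t+R\cos(10^Jt)\big)\big].
$$
The variables $\phi_k=-p_k^{-1/2}SR\,\mathbb 1\{J=k\}$, $k\ge1$, are orthonormal, and $\mathbb E\,q_t\phi_k=\sigma_kc_k(t)$, where
$$
c_k(t)=\tfrac12\big[\Lambda\big(t+\cos(10^kt)\big)-\Lambda\big(t-\cos(10^kt)\big)\big].
$$
By the mean value theorem, $c_k(t)$ equals $\cos(10^kt)$ times a number larger than $1/10$. Project $q_t$ on $\phi_1,\dots,\phi_m$. This shows that a centered Gaussian process with covariance $\mathbb E\,q_tq_{t'}$ has the finite-dimensional distributions of
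$$
\Gamma(t)=\sum_{k\le m}\sigma_kc_k(t)\,\zeta_k+\Gamma'(t),
$$
where the $\zeta_k$ are independent standard normal and $\Gamma'$ is a centered Gaussian process independent of them.

For either sign $s_k$, every closed interval of length at least $10^{1-k}$ contains one of length $(2\pi/3)10^{-k}$ on which $s_k\cos(10^kt)\ge1/2$, because $2\pi+2\pi/3<10$. By nesting these intervals, we find for each $s\in\{-1,1\}^m$ a point $t(s)\in[-1/2,1/2]$ with $s_kc_k(t(s))\ge1/20$ for all $k\le m$.

Now choose $s_k=\operatorname{sign}\zeta_k$. Given the $\zeta_k$, the variable $\Gamma'(t(s))$ is nonnegative with probability at least $1/2$. Therefore
$$
\Pr\Big\{\max_s\Gamma(t(s))\ge\frac1{20}\sum_{k\le m}\sigma_k|\zeta_k|\Big\}\ge\frac12 .
$$
As $m\to\infty$, the sum has divergent mean and bounded variance, so it tends to infinity in probability. No Gaussian process with covariance $\Sigma_D$ can therefore have bounded paths, and conclusion (ii) of Theorem 1 fails. ∎
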